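\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\def\vd{{\bm d}}\def\ve{{\bm e}}\def\vg{{\bm g}}\def\vh{{\bm h}}
\def\vv{{\bm v}}\def\vx{{\bm x}}\def\vy{{\bm y}}\def\vz{{\bm z}}
\def\mH{{\bm H}}\def\mQ{{\bm Q}}\def\mV{{\bm V}}\def\mW{{\bm W}}
\def\mX{{\bm X}}\def\mY{{\bm Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\DeclareMathOperator{\res}{res}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{Convergence to a KKT Point and Constant Step Sizes for a Newton Algorithm in Kullback-Leibler Nonnegative Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonnegative Matrix Factorization (NMF) with the Kullback-Leibler (KL) divergence is the standard low-rank model for count data.
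Lesens, Cohen and U\c{c}ar recently introduced a Newton-type algorithm for it, KL-HALS. They showed that the loss values of its damped version converge when the Newton subproblems are solved exactly, and left open what the iterates do.
We prove that, with any fixed number of inner sweeps, the iterates converge to a Karush-Kuhn-Tucker (KKT) point, up to the scaling ambiguity of NMF.
This holds for every data matrix, every rank and every starting point of finite loss, with no lower bound on the factors and no rank condition on the Hessians.
The rate is always at least polynomial, and it is linear for all data outside an algebraic hypersurface.
We also show that the data-dependent damping can be replaced by any constant step up to $0.5828\ldots$, or below $0.7968\ldots$ for exact solves, and that both thresholds are sharp for descent.
Full steps can break down, but with a closed-form safeguard the algorithm converges and all but finitely many steps are full.
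\end{abstract}

\section{Introduction}

In Nonnegative Matrix Factorization (NMF), a nonzero data matrix $\mV\in\R_+^{M\times N}$ is modeled as a sum of $R$ nonnegative rank-one terms. When the entries of $\mV$ are Poisson counts, such as word or photon counts, maximizing the likelihood amounts to solving
\begin{equation}\label{eq:nmf}\tag{NMF-KL}
\min_{\mW\in\R_+^{M\times R},\ \mH\in\R_+^{R\times N}} F(\mW,\mH):=\KL(\mV\Vert\mW\mH),
\end{equation}
where $\KL(\mV\Vert\mY)=\sum_{i,j}\big(V_{i,j}\log(V_{i,j}/Y_{i,j})-V_{i,j}+Y_{i,j}\big)$ is the Kullback-Leibler (KL) divergence. A term with $V_{i,j}=0$ equals $Y_{i,j}$, and a term with $Y_{i,j}=0<V_{i,j}$ is infinite.

The classical solver is the Multiplicative Updates (MU) algorithm \cite{lee}. Lesens, Cohen and U\c{c}ar \cite{lcu} proposed a second-order alternative, KL-HALS, which is faster on many datasets. It alternates between the factors and obtains each search direction from a few sweeps of coordinate descent on the quadratic Taylor model of the loss. Their convergence result \cite[Section 3.5]{lcu} concerns a damped version, KL-HALS-descent: if the model is minimized exactly, then the loss decreases, so its values converge. They leave two questions open. Does the algorithm reach a stationary point? And are there safe steps larger than the damped one, which stalls in several of their experiments?

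We answer both questions. Our first contribution is Theorem~\ref{thm:main}. It shows that KL-HALS-descent, as it is actually run with finitely many sweeps, converges to a KKT point of \eqref{eq:nmf} up to scaling. The only hypothesis is that the initial loss is finite. The theorem gives a polynomial rate for all data, a linear rate for generic data, and an explicit bound on the number of iterations needed to reach an approximate KKT point. To our knowledge, no Newton-type algorithm for \eqref{eq:nmf} was known to have convergent iterates without further assumptions.

Our second contribution is that the same conclusions hold for much larger steps. The damped step of \cite{lcu} can be arbitrarily small when $\mV$ has small positive entries. We show that the step $1/2$ is safe on every instance, we find the sharp thresholds for constant steps, and we give a rule that eventually takes only full steps.

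Section~\ref{sec:background} recalls the algorithm and the known guarantees. Section~\ref{sec:results} states our results, and Section~\ref{sec:examples} compares the step sizes on two examples. The proofs are in the appendices.

\section{Background and related work}\label{sec:background}

\subsection{Notation}
Vectors and matrices are bold. We write $\mW_{:,r}$ for a column, $\mH_{r,:}$ for a row, and $\|\cdot\|_1$ for the sum of the absolute values of the entries. The support of $\mV$ is $\Omega=\{(i,j):V_{i,j}>0\}$, its smallest positive entry is $\nu$, and $\|\cdot\|_\Omega$ is the Euclidean norm of the entries indexed by $\Omega$. For count data $\nu\ge1$.

We regard $\vz=(\mW,\mH)$ as a vector with coordinates $z_l$, and we put $\mY=\mW\mH$ and $\mX_r=\mW_{:,r}\mH_{r,:}$. The pair $\vz$ is \emph{feasible} if $\vz\ge0$ and $F(\vz)<\infty$. The letter $C$ denotes positive constants that may change from line to line.

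\subsection{Structure of the problem}
When $\mW$ is fixed, $F$ is a sum of independent convex functions, one for each column $\vh$ of $\mH$ and the matching column $\vv$ of $\mV$:
\begin{equation}\label{eq:nnkl}\tag{NNKL}
f(\vh)=\KL(\vv\Vert\mW\vh),\qquad \vh\in\R_+^R .
\end{equation}
Everything we say about columns of $\mH$ applies to rows of $\mW$ by transposition.

The loss depends only on the rank-one terms $\mX_r$, so its sublevel sets are unbounded. The \emph{balanced pair} $\bar\vz$ removes this ambiguity. Its $r$th column and row are $\mX_r\bm1/\|\mX_r\|_1^{1/2}$ and $\bm1^T\mX_r/\|\mX_r\|_1^{1/2}$, both taken to be zero if $\mX_r=0$. It has the same rank-one terms as $\vz$ and depends continuously on them.

A feasible $\vz$ is a \emph{KKT point} if $\partial_lF(\vz)\ge0$ and $z_l\,\partial_lF(\vz)=0$ for all $l$. To quantify this, let
\[
\varphi(x,\gamma)=\begin{cases}|\gamma|&\text{if }\gamma\le x,\\ \sqrt{x\gamma}&\text{if }\gamma>x,\end{cases}\qquad x\ge0,\ \gamma\in\R .
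\]
This function is continuous, nondecreasing in $x$ and $1$-Lipschitz in $\gamma$. It vanishes exactly when $\gamma\ge0$ and $x\gamma=0$. Hence the residual $\pi(\vz)=\max_l\varphi(z_l,\partial_lF(\vz))$ is continuous on feasible pairs and vanishes exactly at KKT points. Its scale-invariant version $\res(\vz)$ is the largest of the numbers
\[
\varphi\Big(\frac{\|\mW_{:,r}\|_1H_{r,j}}{\nu},\ \frac{\partial F/\partial H_{r,j}}{\|\mW_{:,r}\|_1}\Big),\qquad
\varphi\Big(\frac{\|\mH_{r,:}\|_1W_{i,r}}{\nu},\ \frac{\partial F/\partial W_{i,r}}{\|\mH_{r,:}\|_1}\Big).
\]
Terms with a zero denominator are omitted, and the corresponding derivatives are zero. The second argument is one minus the factor by which MU would multiply the entry. Since $\varphi(x,\gamma)^2=\min(x\gamma,\gamma^2)$ for $\gamma\ge0$, we have $\varphi(x,\gamma)\le\max(\sqrt\nu,c)\,\varphi(cx/\nu,\gamma/c)$ for all $c>0$ and all $\gamma$. Therefore
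\begin{equation}\label{eq:compare}
\pi(\vz)\le C\res(\vz)\ \text{ on bounded sets},\qquad\text{and}\qquad \res(\bar\vz)\le\res(\vz).
\end{equation}

\subsection{Majorization-minimization algorithms}
Most guarantees for this family concern a perturbed problem, in which all entries of the factors are at least some $\epsilon>0$. For that problem the limit points of MU are stationary, and Hien and Gillis \cite{hg} proved that the whole sequence of block mirror descent converges. They note that their proof does not cover $\epsilon=0$. Leplat's recent analysis \cite{leplat} also uses such a lower bound. Takahashi, Tanaka and Ikeda \cite{tti} obtain convergence of a Bregman method under hypotheses that include a level-bounded regularizer and a kernel whose gradient is Lipschitz on bounded sets.

\subsection{Second-order algorithms}
Hsieh and Dhillon \cite{hd} apply Newton steps to one entry at a time. Hien and Gillis \cite{hg} made this scheme monotone with the self-concordant step size of Tran-Dinh, Kyrillidis and Cevher \cite{tkc}. Hansen, Plantenga and Kolda \cite{hpk} use a line search and work with strictly convex subproblems. The appendix of \cite{lcu} derives from \cite{rhl} that the limit points of a variant of KL-HALS are stationary. That argument needs $\epsilon>0$, a line search and positive definite Hessians, and the last condition fails whenever a row or column of $\mV$ has fewer than $R$ nonzeros. For related analyses with the Frobenius loss, see \cite{hcl,usch}.

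\subsection{KL-HALS algorithm}\label{sec:klhals}
Consider \eqref{eq:nnkl} at a point $\vh$ of finite loss, and let $\vy=\mW\vh$. The gradient $\vg$ and the Hessian $\mQ$ are given by
\[
g_r=c_r-b_r,\qquad c_r=\|\mW_{:,r}\|_1,\qquad b_r=\sum_i\frac{v_iW_{i,r}}{y_i},\qquad Q_{r,s}=\sum_i\frac{v_iW_{i,r}W_{i,s}}{y_i^2}.
\]
Whenever we discuss a single column, $i$ ranges over the indices with $v_i>0$. The Taylor model is $q(\vd)=\vg^T\vd+\frac12\|\vd\|_\mQ^2$, where $\|\vd\|_\mQ^2=\vd^T\mQ\vd$.

The inner solver of \cite{lcu}, called GHALS, generalizes HALS \cite{cp}. It starts from $\vd=0$ and performs $I$ sweeps. A sweep minimizes $q$ over $d_r\ge-h_r$ for $r=1,\dots,R$ in turn. If $Q_{r,r}=0$, then $q$ is linear in $d_r$ with slope $c_r$. The minimizer is then $-h_r$ if $c_r>0$, and we leave $d_r$ unchanged if $c_r=0$. By $I=\infty$ we mean that $\vd$ is any exact minimizer of $q$ subject to $\vh+\vd\ge0$. For the resulting direction we put
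\[
\Delta=-q(\vd),\qquad \lambda=\|\vd\|_\mQ,\qquad u_i=\frac{(\mW\vd)_i}{y_i},\qquad \rho=\max\big(0,\max_i(-u_i)\big).
\]

A \emph{column update} replaces $\vh$ by $\vh+\alpha\vd$ with $0<\alpha\le1$. An outer iteration $\vz^k\mapsto\vz^{k+1}$ updates every column of $\mH$ a fixed number $D\ge1$ of times, and then does the same for the rows of $\mW$. Plain KL-HALS uses $\alpha=1$. KL-HALS-descent uses
\[
\alpha_{\rm sc}=\frac1{1+\lambda/\sqrt{\nu_\vv}},
\]
where $\nu_\vv\ge\nu$ is the smallest positive entry of $\vv$ (we set $\nu_\vv=\nu$ if $\vv=0$). The parameters recommended in \cite{lcu} are $I=5$ and $D=1$.

\section{KL-HALS: larger steps and convergence of the iterates}\label{sec:results}

We first control inexact directions (Section~\ref{sec:inexact}). We then derive step sizes (Sections~\ref{sec:steps} and~\ref{sec:algo}) and state the convergence theorem (Section~\ref{sec:cvg}).

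\subsection{On inexact Newton directions}\label{sec:inexact}
Call a vector \emph{visited} if it is $0$ or the value of $\vd$ after some coordinate step of GHALS. For $I=\infty$, the visited vectors are $0$ and $\vd$. Let
\[
\kappa=\frac1{R\min(I,8)}\quad\text{if }I<\infty,\qquad \kappa=1\quad\text{if }I=\infty .
\]

\begin{proposition}\label{prop:sweeps}
Every visited vector $\ve$ satisfies $\|\ve\|_\mQ^2\le2\Delta/\kappa\le16R\Delta$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:sweeps}.\end{proof}

The last bound depends neither on the number of sweeps nor on the conditioning of $\mQ$.

\subsection{Constant step sizes}\label{sec:steps}
Since $\mW(\vh+\vd)\ge0$, we have $u_i\ge-1$. Together with $\lambda^2=\sum_iv_iu_i^2$, this gives
\begin{equation}\label{eq:rho}
\rho\le\min\big(1,\ \lambda/\sqrt{\nu_\vv}\big).
\end{equation}
Self-concordance uses only the second bound, while the first one yields steps that do not depend on the data. For $t\in[0,1]$, let $\alpha_t$ be the unique solution in $(0,1)$ of
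\[
-\log(1-\alpha)=\tfrac{3+t}{2}\,\alpha .
\]
It increases with $t$, from $\alpha_0=0.5828\ldots$ to $\alpha_1=0.7968\ldots$

\begin{proposition}\label{prop:steps}
For every instance of \eqref{eq:nnkl} and every $I\in\{1,2,\dots,\infty\}$:
\begin{enumerate}
\item[(a)] If $0<\alpha\le1/(1+\rho)$, then $f(\vh+\alpha\vd)\le f(\vh)-\alpha\Delta$. This covers $\alpha=1/2$ and $\alpha=\alpha_{\rm sc}$.
\item[(b)] If $0<\alpha<\alpha_\kappa$, then $f(\vh+\alpha\vd)\le f(\vh)-\sigma\Delta$, where $\sigma>0$ depends only on $\alpha$ and $\kappa$.
\end{enumerate}
Conversely, for every $R$ and for $I\in\{1,\infty\}$, there is an instance on which every $\alpha\in(\alpha_\kappa,1]$ increases the loss.
\end{proposition}
\begin{proof}See Appendix~\ref{app:steps}.\end{proof}

Thus $\alpha_0$ is the largest constant step that never increases the loss for any $R$ and $I$, and $\alpha_1$ is the threshold for exact solves. Nonnegativity was used in a related way by Fessler and Erdo\u{g}an \cite{fe}, to build quadratic surrogates of a Poisson likelihood with a positive background. Here the retained part $(1-\alpha)\mW\vh$ plays the role of the background.

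\subsection{Algorithm}\label{sec:algo}
Full steps perform best in the experiments of \cite{lcu}, but they can make the loss infinite (Section~\ref{sec:break}). Algorithm~\ref{alg:safe} takes one whenever a closed-form test certifies it. Computing $\rho$ for all columns costs $O(|\Omega|R)$, against $O(|\Omega|R^2)$ for the Hessians.

\begin{algorithm}[ht]
\caption{Safeguarded KL-HALS update of one column}\label{alg:safe}
\begin{algorithmic}[1]
\STATE Compute $\vg$ and $\mQ$, and obtain $\vd$ from $I$ sweeps of GHALS
\STATE Compute $\Delta$, $\lambda$ and $\rho$
\STATE $\alpha:=1$ if $\rho\lambda^2\le(1-\rho)\Delta$, and $\alpha:=1/(1+\rho)$ otherwise
\RETURN $\vh+\alpha\vd$
\end{algorithmic}
\end{algorithm}

\begin{definition}
A run is \emph{admissible} with constant $\sigma>0$ if $\vz^0$ is feasible and every column update satisfies $f(\vh+\alpha\vd)\le f(\vh)-\sigma\Delta$. The values of $I\in\{1,2,\dots,\infty\}$ and $\alpha\in(0,1]$ may vary between updates.
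\end{definition}

Let $E_0=F(\vz^0)-\inf F$ be the initial optimality gap.

\begin{proposition}\label{prop:rules}
From any feasible $\vz^0$, each of the following rules gives an admissible run.
\begin{enumerate}
\item[(a)] The step $\alpha_{\rm sc}$ of KL-HALS-descent, with $\sigma=1/(2+16RE_0/\nu)$.
\item[(b)] A constant step smaller than $\alpha_\kappa$ at every update, in particular any constant $\alpha\le\alpha_0$. For $\alpha=1/2$ one can take $\sigma=1/2$.
\item[(c)] Algorithm~\ref{alg:safe}, with $\sigma=1/2$. Over the whole run, at most $10^4R^3E_0/\nu$ of its column updates have $\alpha\ne1$.
\item[(d)] Plain KL-HALS, provided that $E_0<10^{-4}\nu/R^3$.
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix~\ref{app:steps}.\end{proof}

\subsection{Convergence results}\label{sec:cvg}

\begin{theorem}\label{thm:main}
Let $\mV\ne0$ and $R$ be arbitrary. Let $(\vz^k)$ be an admissible run with constant $\sigma$, for instance any run in Proposition~\ref{prop:rules}, and let $F^*=\lim_kF(\vz^k)$. There is $\beta>0$ such that the following hold.
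\begin{enumerate}
\item[(a)] For every $\varepsilon\in(0,1]$, we have $\res(\vz^k)\le\varepsilon$ for some
\[k\le1+\frac{1568\,R\,E_0}{\sigma\,\nu\,\varepsilon^2}.\]
\item[(b)] Both $F(\vz^k)-F^*$ and $\res(\vz^k)^2$ are $O(k^{-1-2\beta})$, and the entries of $\mW^k\mH^k$ on $\Omega$ converge at rate $O(k^{-\beta})$. The balanced pairs $\bar\vz^k$ are bounded, and every limit point of $(\vz^k)$ or of $(\bar\vz^k)$ is a KKT point.
\item[(c)] Suppose that the numbers of sweeps are finite and bounded. Then each rank-one term has a limit $\mX_r^*$, with
\[\sum_{m\ge k}\|\mX_r^{m+1}-\mX_r^m\|_1=O(k^{-\beta}),\]
and $\bar\vz^k$ converges to a KKT point of \eqref{eq:nmf}. If $\mX_r^*\ne0$, then $\mW^k_{:,r}$ and $\mH^k_{r,:}$ converge without rescaling. In particular, if no $\mX_r^*$ is zero, then $\vz^k$ itself converges to a KKT point.
\item[(d)] There is a nonzero polynomial $P$ in the entries $(V_{i,j})_{(i,j)\in\Omega}$, depending only on $M$, $N$, $R$ and $\Omega$, with the following property. If $P(\mV)\ne0$, then for every admissible run the rates in (b) and (c) improve to $O(\zeta^k)$ for some $\zeta<1$.
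\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

The constants in (b)--(d) depend on the run. Part (d) also applies to most count matrices: among those with support $\Omega$ and nonzero entries in $\{1,\dots,n\}$, only a fraction $O(1/n)$ are roots of $P$. Part (c) cannot extend to arbitrary exact solves, because an exact solver may move mass back and forth between two equal columns of $\mW$ forever.

The proof rests on two propositions. The first bounds the residual both before and after a column update.

\begin{proposition}\label{prop:update}
Consider a column update $\vh^+=\vh+\alpha\vd$ and a number $L$ with $4\sqrt{R\Delta/\nu}\le L\le1/4$. Let $\vg^+=\nabla f(\vh^+)$. Then $|u_i|\le L$ for all $i$, and for every $r$ with $c_r>0$,
\[
\varphi\Big(\frac{c_rh_r}{\nu},\frac{g_r}{c_r}\Big)\le4L,\qquad
\varphi\Big(\frac{c_rh^+_r}{\nu},\frac{g^+_r}{c_r}\Big)\le7L .
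\]
If $I<\infty$, then also $c_r|d_r|\le\big(\nu+\sqrt{I\nu\|\vv\|_1}\big)L$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:update}.\end{proof}

At $\vz^k$, the factor $\mW$ has just been updated and $\mH$ is about to be. The two bounds therefore control all of $\res(\vz^k)$ at a single point. We never compare gradients in one factor across an update of the other, and this is why vanishing rank-one terms cause no difficulty.

The usual \L ojasiewicz argument \cite{ab} needs small subgradients. Damped steps do not provide them, since an entry may tend to zero without reaching it while its partial derivative stays large. The second proposition is a \L ojasiewicz inequality for the residual $\pi$, which does tend to zero in that situation.

\begin{proposition}\label{prop:loj}
Let $K$ be a compact set of feasible pairs and let $F^*\in\R$. There are $\theta\in[1/2,1)$ and $C,\eta>0$ such that
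\[
(F(\vz)-F^*)^\theta\le C\,\pi(\vz)\qquad\text{for all }\vz\in K\text{ with }F^*<F(\vz)<F^*+\eta .
\]
Moreover, there is a nonzero polynomial $P$, depending only on $M$, $N$, $R$ and $\Omega$, such that if $P(\mV)\neq0$ one can take $\theta=1/2$ for all $K$ and $F^*$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:loj}.\end{proof}

\section{Examples}\label{sec:examples}
Both examples are exact computations. We report no numerical experiments.

\subsection{The self-concordant step can be arbitrarily slow}
We always have $\alpha_{\rm sc}|u_i|\le\sqrt{\nu_\vv/v_i}$, so one small datum limits the relative change of the model at all large ones. Take $\vv=(1,\delta)^T$ with $\delta>0$ small, $\mW=(1,1)^T$ and $h=1$. The minimizer of $f$ is $(1+\delta)/2$. With the step $\alpha_{\rm sc}$, at least $1/(4\sqrt\delta)$ updates are needed to bring $h$ below $3/4$. A single step with $\alpha=1/2$ gives $h=1/2+\delta/(1+\delta)$.

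\subsection{Full steps can break down}\label{sec:break}
Take $D=1$, any $I$, and
\[
\mV=\begin{pmatrix}8&1\\1&8\end{pmatrix},\qquad \mW^0=\mH^0=\begin{pmatrix}2&1\\1&2\end{pmatrix}.
\]
The row and column sums of $\mW^0\mH^0$ equal those of $\mV$, as in the initialization of \cite{lcu}. For either column of $\mH$, let $s$ be its diagonal entry and $t$ its other entry. Up to a constant, the Taylor model is
\[
-3.9s-1.2t+\tfrac12\big(1.3425s^2+1.53st+0.57t^2\big).
\]
Minimizing over $s$ gives $s>2$ whenever $t\le1$, and minimizing over $t\ge0$ gives $t=0$ whenever $s\ge2$. The exact minimizer also has $s>2$ and $t=0$. A full step thus makes $\mH$ diagonal with entries above $2$, so $Y_{1,2}>2V_{1,2}$.

The model for $\mW$ is now separable, and the next full step replaces $W_{1,2}$ by $\max\big(0,W_{1,2}(2-Y_{1,2}/V_{1,2})\big)=0$. Hence plain KL-HALS has infinite loss after one outer iteration, and Proposition~\ref{prop:rules}(d) needs some restriction on the starting point.

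\section{Conclusion}
KL-HALS converges to a KKT point of the unperturbed problem, up to scaling, under its original damping, under constant steps, and under a safeguard that is active only finitely often. For generic data the convergence is linear from every feasible start.

Several questions remain. We do not show that the limit is a local minimum, and we give no value for $\beta$ on exceptional data. When a rank-one term tends to zero, we control the term but not its two unscaled factors. Finally, the thresholds $\alpha_0$ and $\alpha_1$ are sharp for monotone descent, but we do not know whether larger constant steps below $1$ still converge.

\appendix

\section{Proof of Proposition~\ref{prop:sweeps}}\label{app:sweeps}
If $I=\infty$, optimality gives $(\vg+\mQ\vd)^T\vd\le0$, so $\Delta=-\vg^T\vd-\lambda^2/2\ge\lambda^2/2$.

Let $I<\infty$ and put $\|\vx\|_\circ^2=\sum_rQ_{r,r}x_r^2$. Since $|Q_{r,s}|\le\sqrt{Q_{r,r}Q_{s,s}}$, we have $\|\vx\|_\mQ^2\le R\|\vx\|_\circ^2$. A coordinate step that changes $d_r$ by $\delta$ lowers $q$ by at least $Q_{r,r}\delta^2/2$. If $\bm\delta^t$ is the increment of sweep $t$, it follows that $\sum_{t=1}^I\|\bm\delta^t\|_\circ^2\le2\Delta$. Thus any two visited vectors satisfy
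\begin{equation}\label{eq:diag}
\|\ve-\ve'\|_\circ\le\sum_{t=1}^I\|\bm\delta^t\|_\circ\le\sqrt{2I\Delta},
\end{equation}
and in particular $\|\ve\|_\mQ^2\le2IR\Delta$.

To remove the factor $I$ we look at the shortest sweep, a device known from the study of products of projections \cite{sakai}. Choose $t$ with $\|\bm\delta^t\|_\circ\le\sqrt{2\Delta/I}$, and let $\ve'$ be the vector at the end of that sweep. Let $\mu_r$ be the value of $\partial_rq$ just after coordinate $r$ is updated in that sweep. Then
\[
\mu_r\ge0,\qquad\mu_r(h_r+e'_r)=0,\qquad\partial_rq(\ve')=\mu_r+\sum_{s>r}Q_{r,s}\delta^t_s .
\]
Let $\ve$ be visited and $\vx=\ve-\ve'$. We have $\sum_r\mu_rx_r=\sum_r\mu_r(h_r+e_r)\ge0$, so by \eqref{eq:diag}
\[
-\nabla q(\ve')^T\vx\le\Big(\sum_{r<R}\sqrt{Q_{r,r}}\,|x_r|\Big)\Big(\sum_{s>1}\sqrt{Q_{s,s}}\,|\delta^t_s|\Big)
\le(R-1)\|\vx\|_\circ\|\bm\delta^t\|_\circ\le2(R-1)\Delta .
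\]
On visited vectors $q$ takes values in $[-\Delta,0]$. Hence
\[
\tfrac12\|\vx\|_\mQ^2=q(\ve)-q(\ve')-\nabla q(\ve')^T\vx\le2R\Delta .
\]
Applying this to $\ve$ and to $0$ gives $\|\ve\|_\mQ\le4\sqrt{R\Delta}$. \qed

\section{Proofs of Propositions~\ref{prop:steps} and~\ref{prop:rules}}\label{app:steps}
For $t>-1$ let $\chi(t)=\int_0^1\frac{s\,ds}{1+st}$, so that $t-\log(1+t)=t^2\chi(t)$. The function $\chi$ is decreasing, and $2\chi(-t)\le1/(1-t)$ for $0\le t<1$. If $\alpha\rho<1$, then
\begin{align}
f(\vh+\alpha\vd)-f(\vh)&=\alpha\,\vg^T\vd+\alpha^2\sum_iv_iu_i^2\,\chi(\alpha u_i)\label{eq:exact}\\
&\le-\alpha\Delta+\frac{\alpha\lambda^2}{2}\big(2\alpha\chi(-\alpha\rho)-1\big),\label{eq:descent}
\end{align}
where we used $u_i\ge-\rho$ and $\vg^T\vd=-\Delta-\lambda^2/2$.

\begin{proof}[Proof of Proposition~\ref{prop:steps}]
(a) If $\alpha\le1/(1+\rho)$, then $\alpha\rho\le1/2$ and $2\alpha\chi(-\alpha\rho)\le\alpha/(1-\alpha\rho)\le1$. Apply \eqref{eq:descent}. The two special cases follow from \eqref{eq:rho}.

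(b) Let $\omega=2\alpha\chi(-\alpha)-1=-\frac2\alpha\log(1-\alpha)-3$. This is increasing in $\alpha$, and $\alpha<\alpha_\kappa$ means $\omega<\kappa$. Since $\rho\le1$ and $\lambda^2\le2\Delta/\kappa$, inequality \eqref{eq:descent} gives the claim with $\sigma=\alpha(1-\max(\omega,0)/\kappa)$.

For the converse take $\vv=(1,0)^T$, and $W_{1,r}=1$ and $h_r=1/R$ for all $r$. Then $\mQ$ is the all-ones matrix and $g_r=W_{2,r}$.
For $I=1$ let $W_{2,r}=r/R$. By induction on $r$, the $r$th coordinate step sees the partial derivative $r/R-(r-1)/R$ and sets $d_r=-1/R$.
For $I=\infty$ let $W_{2,r}=1$. Then $q$ is minimal when $\sum_rd_r=-1$, which again forces $\vd=-\vh$.
In both cases $u_1=-1$ and $\vg^T\vd=-(1+\kappa)/2$. By \eqref{eq:exact} the loss changes by $-\log(1-\alpha)-(3+\kappa)\alpha/2$, which is positive for $\alpha>\alpha_\kappa$ and infinite for $\alpha=1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rules}]
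(a) By Proposition~\ref{prop:steps}(a) the loss never increases, and every update has $\alpha_{\rm sc}\Delta\le E_0$. Put $t=\lambda/\sqrt{\nu_\vv}$. Proposition~\ref{prop:sweeps} gives $\Delta\ge\nu t^2/(16R)$. Therefore $t-1\le t^2/(1+t)\le16RE_0/\nu$, and $\alpha_{\rm sc}=1/(1+t)\ge\sigma$.

(b) This follows from Proposition~\ref{prop:steps}, since $\kappa$ takes finitely many values, all positive.

(c) If the test holds, then $\rho<1$, because $\rho=1$ forces $\lambda>0$. By \eqref{eq:descent} the full step changes the loss by at most $-\Delta+\rho\lambda^2/(2(1-\rho))\le-\Delta/2$. If the test fails, Proposition~\ref{prop:steps}(a) gives the same decrease, as $1/(1+\rho)\ge1/2$.

Since $\lambda^2\le16R\Delta$, the test can fail only if $\rho>1/(17R)$. In that case \eqref{eq:rho} gives $16R\Delta\ge\lambda^2\ge\nu\rho^2$, so the loss drops by at least $\nu/(32\cdot17^2R^3)>10^{-4}\nu/R^3$. The total drop is at most $E_0$, which bounds the number of failures.

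(d) By (c), Algorithm~\ref{alg:safe} takes only full steps from such a start, so it coincides with plain KL-HALS.
\end{proof}

\section{Proof of Proposition~\ref{prop:update}}\label{app:update}
Dividing $\vv$ and $\vh$ by $\nu$ divides $\vd$ and $\Delta$ by $\nu$ and leaves $c_r$, $b_r$ and $u_i$ unchanged. So we may assume $\nu=1$. We may also assume $L>0$, since the case $L=0$ follows by a limit.

By Proposition~\ref{prop:sweeps}, every visited $\ve$ has $\|\ve\|_\mQ\le L$. All positive $v_i$ are at least $1$, so $|u_i|\le\lambda\le L$ and $Q_{r,r}\le b_r^2$. The Cauchy-Schwarz inequality then gives
\begin{equation}\label{eq:cs}
|(\mQ\ve)_r|\le b_rL\quad\text{for visited }\ve,\qquad\text{and}\qquad b_r^2\le\|\vv\|_1Q_{r,r}.
\end{equation}
Fix $r$ with $c_r>0$, and write $x=c_rh_r$, $\gamma=g_r/c_r$ and $\gamma^+=g_r^+/c_r$.

\paragraph{Before the update.} Let $\ve$ be the visited vector just before the first step on coordinate $r$, or $\ve=0$ if $I=\infty$. Then $e_r=0$, and changing this coordinate by any $\delta\ge-h_r$ lowers $q$ by at most $\Delta\le L^2/2$. With \eqref{eq:cs},
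\begin{equation}\label{eq:test}
-g_r\delta\le\Delta+(\mQ\ve)_r\delta+\tfrac12Q_{r,r}\delta^2\le\tfrac12\big(L+b_r|\delta|\big)^2\qquad\text{for all }\delta\ge-h_r .
\end{equation}
If $b_r>0$, the choice $\delta=L/b_r$ gives $b_r-c_r\le2Lb_r\le b_r/2$. Hence
\[b_r\le2c_r\qquad\text{and}\qquad\gamma\ge-4L,\]
and both are trivial if $b_r=0$. If $\gamma>0$, then $b_r<c_r$, and the choice $\delta=-\min(h_r,L/c_r)$ in \eqref{eq:test} gives
\begin{equation}\label{eq:pos}
\gamma\min(x,L)\le2L^2 .
\end{equation}
So either $x\gamma\le2L^2$ or $\gamma\le2L$. In all cases $\varphi(x,\gamma)\le4L$.

\paragraph{After the update.} Since $|u_i|\le L\le1/4$,
\[
|g_r^+-g_r|=\Big|\sum_i\frac{v_iW_{i,r}}{y_i}\,\frac{\alpha u_i}{1+\alpha u_i}\Big|\le\tfrac43b_rL\le3c_rL .
\]
The Lipschitz property of $\varphi$ gives $\varphi(x,\gamma^+)\le7L$.

Let $s_r=h_r+d_r$. Let $\mu$ be the value of $\partial_rq$ just after the last step on coordinate $r$, or at $\vd$ if $I=\infty$. Then $\mu\ge0$ and $\mu s_r=0$, so $\varphi(c_rs_r,\mu/c_r)=0$. By \eqref{eq:cs}, $|\mu-g_r|\le b_rL\le2c_rL$, and therefore $\varphi(c_rs_r,\gamma^+)\le5L$. Finally, $h_r^+\le\max(h_r,s_r)$ and $\varphi$ is nondecreasing in its first argument, so $\varphi(c_rh_r^+,\gamma^+)\le7L$.

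\paragraph{Length of the direction.} Let $I<\infty$. If $b_r\ge c_r/2$, then \eqref{eq:cs} and \eqref{eq:diag} give
\[c_r^2d_r^2\le4\|\vv\|_1Q_{r,r}d_r^2\le8I\|\vv\|_1\Delta\le I\|\vv\|_1L^2 .\]
If $b_r<c_r/2$, then $\mu\ge c_r-b_r-b_rL>0$, so $s_r=0$ and $c_r|d_r|=x$. In this case $\gamma>1/2$, so \eqref{eq:pos} gives $\min(x,L)<4L^2\le L$. Thus $c_r|d_r|<L$. \qed

\section{Proof of Proposition~\ref{prop:loj}}\label{app:loj}
We use the following facts on semialgebraic and on globally subanalytic sets and maps. The second class contains the first, as well as the logarithm restricted to any compact subinterval of $(0,\infty)$.
\begin{enumerate}
\item[(T1)] Both classes are o-minimal structures \cite{dm}. Each is closed under Boolean operations, products and projections, and its subsets of $\R$ are finite unions of points and intervals. Every family of nonempty sets in the class has a selection in the class. Every map in the class with an open domain is analytic on a dense open subset.
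\item[(T2)] (Puiseux's theorem with parameters \cite{paw}.) Let $a$ be a bounded globally subanalytic map on $U\times(0,\eta)$, where $U$ is an open ball or a point. After shrinking $U$, there are an integer $p\ge1$ and $\tau_0>0$ such that $(\vx,\tau)\mapsto a(\vx,\tau^p)$ extends analytically from $U\times(0,\tau_0)$ to $U\times(-\tau_0,\tau_0)$.
\end{enumerate}
We also use the following consequence of the definition of $\pi$:
\begin{equation}\label{eq:alt}
\text{for each }l,\qquad|\partial_lF(\vz)|\le\pi(\vz)\quad\text{or}\quad0\le z_l\,\partial_lF(\vz)\le\pi(\vz)^2 .
\end{equation}

\subsection{Arbitrary data}
We adapt the curve argument behind gradient inequalities \cite{kur}. After enlarging $K$, we may assume that $K=\{\vz:0\le z_l\le n,\ Y_{i,j}\ge1/n\text{ on }\Omega\}$ for some $n$. On this set $F$ and $\pi$ are globally subanalytic. For small $\eta$, the set $F(K)$ either misses or contains $(F^*,F^*+\eta)$. In the first case there is nothing to prove.

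In the second case, use (T1) to select, for $0<t<\eta$, a minimizer $\vz(t)$ of $\pi$ on the compact set $\{\vz\in K:F(\vz)=F^*+t\}$. Let $m(t)=\pi(\vz(t))$. By (T2), each $z_l(t)\ge0$ is a convergent power series in $t^{1/p}$ for small $t$. Looking at its leading terms gives
\[|t\,z_l'(t)|\le C\min\big(t^{1/p},\,z_l(t)\big).\]
Differentiating $F(\vz(t))=F^*+t$ and using \eqref{eq:alt}, we get
\[
t=\sum_l\partial_lF(\vz(t))\;t\,z_l'(t)\le C\big(m(t)\,t^{1/p}+m(t)^2\big).
\]
Hence $t^\theta\le Cm(t)$ for small $t$, with $\theta=\max(1/2,1-1/p)$. This proves the first claim.

\subsection{Generic data}
We first reduce the exponent $1/2$ to an error bound on the product $\mY$. The argument is a variant of the error bounds for quadratic programs in \cite{lt}.

\begin{lemma}\label{lem:quad}
Let $\vz^*$ be a KKT point with product $\mY^*$. For feasible $\vz$ near $\vz^*$,
\[|F(\vz)-F(\vz^*)|\le C\big(\pi(\vz)^2+\|\mY-\mY^*\|_\Omega^2\big).\]
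\end{lemma}
\begin{proof}
Let $\ell(\vz)=\sum_{i,j}Y_{i,j}-\sum_\Omega V_{i,j}Y_{i,j}/Y^*_{i,j}$. This is a quadratic form in $\vz$, so $2\ell(\vz)=\sum_lz_l\,\partial_l\ell(\vz)$. Since $\nabla\ell(\vz^*)=\nabla F(\vz^*)$, the KKT conditions give $\ell(\vz^*)=0$. Expanding the logarithms near $\vz^*$ gives
\[
F(\vz)-F(\vz^*)=\ell(\vz)+O(\|\mY-\mY^*\|_\Omega^2),\qquad\nabla F(\vz)=\nabla\ell(\vz)+O(\|\mY-\mY^*\|_\Omega).
\]
Thus $t:=\max_l\varphi(z_l,\partial_l\ell(\vz))\le\pi(\vz)+C\|\mY-\mY^*\|_\Omega$, and it suffices to show $|\ell(\vz)|\le Ct^2$.

Let $J=\{l:\partial_l\ell(\vz)>z_l\}$. For $l\in J$ we have $z_l\le t$ and $0\le z_l\,\partial_l\ell(\vz)\le t^2$. For $l\notin J$ we have $|\partial_l\ell(\vz)|\le t$. So $\vz$ satisfies, up to an error $t$, the equations of the linear subspace
\[S_J=\{\vx:\ x_l=0\text{ for }l\in J,\quad\partial_l\ell(\vx)=0\text{ for }l\notin J\}.\]
Hence some $\vx\in S_J$ has $\|\vz-\vx\|\le Ct$, where $C$ is uniform over the finitely many sets $J$. The form $\ell$ vanishes on $S_J$, so
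\[\ell(\vz)=\sum_l\partial_l\ell(\vz)\,(z_l-x_l)-\ell(\vz-\vx).\]
Every term on the right is $O(t^2)$.
\end{proof}

We now show that the error bound can fail only on a small set of data, in the spirit of genericity results such as \cite{dil}. Fix $\Omega$ and let $\mV$ vary in $(0,\infty)^\Omega$. Let $B$ be the set of those $\mV$ that have a KKT point $\vz^*$ such that, for every $\delta\in(0,1)$, some feasible $\vz$ satisfies
\begin{equation}\label{eq:bad}
\|\vz-\vz^*\|<\delta\qquad\text{and}\qquad\pi(\vz)<\delta\,\|\mY-\mY^*\|_\Omega .
\end{equation}
The gradient of $F$ is rational in $(\vz,\mV)$, so $B$ is semialgebraic. We claim that it has empty interior.

Suppose that $B$ contains an open ball $U$. By (T1), select $\vz^*(\mV)$ and then $\vz(\mV,\delta)$ satisfying \eqref{eq:bad}, and shrink $U$ so that both maps are bounded. By (T2), after shrinking $U$ again, $\hat\vz(\mV,\tau)=\vz(\mV,\tau^p)$ extends analytically across $\tau=0$, with $\hat\vz(\mV,0)=\vz^*(\mV)$. Writing $F_\mV$ for the loss with data $\mV$, the function
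\[E(\mV,\tau)=F_\mV(\hat\vz(\mV,\tau))-F_\mV(\vz^*(\mV))\]
is also analytic near $U\times\{0\}$.

An analytic function $a\not\equiv0$ can be written $a=\tau^m\tilde a$ with $\tilde a(\cdot,0)\not\equiv0$. So for $\mV$ in a dense open subset of $U$, we have $\|\nabla_\mV a\|\le C|a|$ for all small $\tau\ge0$. This bound is trivial if $a\equiv0$. Fix a $\mV$ at which it holds for $E$ and for every coordinate of $\hat\vz$. Let $\mY$ be the product of $\hat\vz$. For $(i,j)\in\Omega$, the chain rule gives
\[
\frac{\partial E}{\partial V_{i,j}}=\log\frac{Y^*_{i,j}}{Y_{i,j}}+\sum_l\partial_lF(\hat\vz)\frac{\partial\hat z_l}{\partial V_{i,j}}-\sum_l\partial_lF(\vz^*)\frac{\partial z^*_l}{\partial V_{i,j}} .
\]
By \eqref{eq:alt}, the first sum is at most $C\sum_l|\hat z_l\,\partial_lF(\hat\vz)|\le C\pi(\hat\vz)$ in absolute value. The second sum vanishes, by the same bound at $\tau=0$. The left side is $O(|E|)$. With Lemma~\ref{lem:quad} we obtain
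\[
\|\mY-\mY^*\|_\Omega\le C\big(\pi(\hat\vz)+|E|\big)\le C\big(\pi(\hat\vz)+\|\mY-\mY^*\|_\Omega^2\big).
\]
For small $\tau$ the last term can be absorbed on the left, so $\|\mY-\mY^*\|_\Omega\le C\pi(\hat\vz)$. This contradicts \eqref{eq:bad} as $\delta=\tau^p\to0$, and proves the claim.

A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial $P$. Let $P(\mV)\ne0$. Then $\|\mY-\mY^*\|_\Omega\le C\pi(\vz)$ near every KKT point $\vz^*$, and Lemma~\ref{lem:quad} gives $|F(\vz)-F(\vz^*)|\le C\pi(\vz)^2$ there. The latter inequality also holds near any other feasible point $\vz^*$, because $\pi(\vz^*)>0$. Finitely many such neighborhoods cover the compact set $\{\vz\in K:F(\vz)=F^*\}$. For small $\eta$ they also cover $\{\vz\in K:|F(\vz)-F^*|<\eta\}$. This gives $\theta=1/2$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Let $e_k=F(\vz^k)-F^*$, which decreases to $0$, and let $S_k=e_{k-1}-e_{k+1}$ for $k\ge1$. Every column update between $\vz^{k-1}$ and $\vz^{k+1}$ has $\Delta\le S_k/\sigma$. Each row of $\mW^k$ is the output of such an update, made with $\mH^k$ fixed. Each column of $\mH^k$ is the input of such an update, made with $\mW^k$ fixed. Proposition~\ref{prop:update} therefore gives
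\begin{equation}\label{eq:res}
\res(\vz^k)\le28\sqrt{\frac{RS_k}{\sigma\nu}}\qquad\text{whenever the right side is at most }7/4 .
\end{equation}

\paragraph{Part (a).} We have $\sum_{k=1}^nS_k\le2E_0$. If $n\ge1$ and $n\ge1568RE_0/(\sigma\nu\varepsilon^2)$, then some $k\le n$ has $S_k\le\sigma\nu\varepsilon^2/(784R)$. For this $k$, \eqref{eq:res} gives $\res(\vz^k)\le\varepsilon$.

\paragraph{Part (b).} Each term of the loss is nonnegative and stays at most $F(\vz^0)$. So throughout the run all entries of $\mY$ are bounded, and those on $\Omega$ are bounded away from zero. Since $0\le\mX_r\le\mY$, the balanced pairs lie in a compact set $K$ of feasible pairs. By \eqref{eq:res}, $\res(\vz^k)\to0$. By \eqref{eq:compare} and the continuity of $\pi$, all limit points of $(\vz^k)$ and $(\bar\vz^k)$ are KKT points.

Apply Proposition~\ref{prop:loj} at $\bar\vz^k$, and then \eqref{eq:compare} and \eqref{eq:res}. For large $k$ this gives
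\begin{equation}\label{eq:rec}
e_{k+1}^{2\theta}\le e_k^{2\theta}\le C(e_{k-1}-e_{k+1}),
\end{equation}
which also holds trivially if $e_k=0$.

We solve this recursion as in \cite{ab}. We may assume that $e_k>0$ for all $k$, as otherwise the rate is trivial. We may also increase $\theta$ so that $a=2\theta-1\in(0,1)$. If $e_{k+1}\ge e_{k-1}/2$, then
\[e_{k+1}^{-a}-e_{k-1}^{-a}\ge a\,(e_{k-1}-e_{k+1})\,e_{k-1}^{-2\theta}\ge\frac{a}{4C}.\]
Otherwise the same difference is at least $(2^a-1)e_0^{-a}$. Thus $e_k^{-a}$ grows at least linearly, so $e_k=O(k^{-1-2\beta})$ with $\beta=(1/a-1)/2>0$. The bound on $\res(\vz^k)^2$ follows from \eqref{eq:res}.

By the Cauchy-Schwarz inequality, $\sum_{m=n}^{2n-1}\sqrt{e_m-e_{m+1}}\le\sqrt{ne_n}=O(n^{-\beta})$. Summing over $n=k,2k,4k,\dots$ yields
\begin{equation}\label{eq:length}
\sum_{m\ge k}\sqrt{e_m-e_{m+1}}=O(k^{-\beta}).
\end{equation}
For large $m$, Proposition~\ref{prop:update} applies to each of the $D(M+N)$ updates between $\vz^m$ and $\vz^{m+1}$, with $L=L_m:=4\sqrt{R(e_m-e_{m+1})/(\sigma\nu)}$. Such an update changes an entry of $\mY$ on $\Omega$ by at most $y_i|u_i|\le CL_m$. Together with \eqref{eq:length}, this completes the proof of (b).

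\paragraph{Part (c).} A column update changes $\mX_r$ by $\alpha c_r|d_r|$ in the norm $\|\cdot\|_1$. When $I$ is bounded, this is at most $CL_m$ by Proposition~\ref{prop:update}. By \eqref{eq:length} these changes are summable, with tail $O(k^{-\beta})$. Hence every $\mX_r^k$ converges. So does $\bar\vz^k$, and its limit is a KKT point by (b).

Suppose that $\mX_r^*\ne0$, so that $\|\mX_r\|_1$ is eventually bounded away from zero. An update of $\mW$ leaves $\mH$ fixed, so
\[
\frac{\|\mW^+_{:,r}-\mW_{:,r}\|_1}{\|\mW_{:,r}\|_1}=\frac{\|\mX_r^+-\mX_r\|_1}{\|\mX_r\|_1}.
\]
These relative changes are summable, so $\|\mW_{:,r}\|_1$ stays bounded. The absolute changes are then summable too, and $\mW^k_{:,r}$ converges. The same argument applies to $\mH^k_{r,:}$. If this holds for every $r$, then $\vz^k$ converges, and its limit is a KKT point by (b).

\paragraph{Part (d).} Take $P$ from Proposition~\ref{prop:loj}. If $P(\mV)\neq0$, then \eqref{eq:rec} holds with $\theta=1/2$, that is, $e_{k+1}\le\frac{C}{1+C}\,e_{k-1}$ for large $k$. So $e_k$ and the sum in \eqref{eq:length} decay geometrically. All the rates in (b) and (c) were derived from these two quantities. \qed

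\end{document}
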